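# Sobolev Regularization in Stein Bridging via One-Sided Lipschitz Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein Bridging trains a Wasserstein generator and an energy model together by linking them with a kernel Stein discrepancy. Its main theorem, due to Wu, Gao and Zha, asserts that the link is equivalent to a kernel Sobolev penalty on the Wasserstein critic. We show that the underlying identity is false in general: for analytic kernels and energies it holds exactly up to an explicit threshold on the bridge weight. Our main result recovers it in a uniform quantitative form. For Matérn kernels of every order $\nu>1$ and smooth dissipative energies on $\mathbb R^d$, the two objectives agree up to a factor independent of both the data and the bridge weight. The proof rests on a one-sided Lipschitz truncation theorem for Stein operators. For the Gaussian kernel no such factor exists, and the ratio can grow like a power of the weight.

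## 1 Introduction

An energy model provides an unnormalized density but is hard to sample from. A generator provides samples but no density. Wu, Gao and Zha [1] proposed to learn the two jointly, with a Stein discrepancy between them called the *Stein bridge*. Their Theorem 1 explains the method as follows: once an unrestricted generator is optimized out, the bridge becomes a kernel Sobolev penalty on a single 1-Lipschitz critic.

The proof in [1] writes the generator law as $(1+h)\pi$, where $\pi$ is the energy model, and minimizes over all centered $h$. This drops the constraint $h\ge-1$, so it yields only a lower bound. Later duality theorems for optimal transport with kernel penalties [2, 3] retain positivity. They produce a different dual problem, however, and do not by themselves say how far the Sobolev-penalized objective is from the true one.

This paper answers that question for Matérn and Gaussian kernels. The contributions are the following.

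i) We give the exact form of the regularization and a criterion for the identity of [1]. The identity has counterexamples for every admissible energy and every admissible $C^3$ kernel. In the analytic case we find the exact range of weights in which it holds.

ii) For Matérn kernels we prove that the Sobolev-penalized objective is correct up to a constant factor, uniformly over all data distributions and all bridge weights. This supplies the missing upper bound. In expectation, and up to an additive $O(1/n)$, it extends to $n$ samples and generators that produce only $n$ atoms.

iii) For the Gaussian kernel, which [1] uses in its kernel-based experiments, we prove that the two objectives can differ by a polynomial factor in the weight. This happens in every dimension and at every bandwidth.

## 2 Background

We write $P[g]=\int g\,dP$ and $w(x)=(1+|x|^2)^{1/2}$. The set of probability measures on $\mathbb R^d$ with finite first moment is $\mathcal P_1$.

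**Energy Model.** Throughout, $E\in C^2(\mathbb R^d)$ has bounded Hessian, and $\pi\in\mathcal P_1$ has density $p\propto e^{-E}$.

**Stein Discrepancy.** Throughout, $k(x,y)=\kappa(x-y)$ has an even positive spectral density $\varrho$ with $\int w^2\varrho<\infty$. Let $\mathcal H$ be its reproducing kernel Hilbert space of vector fields, with norm $\|f\|^2=c_d\int|\hat f|^2/\varrho$. The Stein operator and the kernel Stein discrepancy are
$$\mathcal Af=\operatorname{div}f-\nabla E\cdot f,\qquad \mathcal S(P,\pi)=\sup_{\|f\|\le1}P[\mathcal Af]^2 .$$
This is the squared discrepancy of [4, 5], as used in the proof of [1, Theorem 1]. The associated Stein kernel is denoted by $k_\pi$.

**Wasserstein Metric.** The 1-Wasserstein metric is $\mathcal W$. The largest 1-Lipschitz minorant of $g$ is
$$g^c(x)=\inf_y\{g(y)+|x-y|\}.$$

**Kernel Sobolev dual norm.** Following [1], for continuous $U$ of at most linear growth we set
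$$\|U\|_{H^{-1}(\pi;k)}=\sup\Big\{\pi[Uu]:\ u\in C_c^\infty,\ \pi[u]=0,\ \iint k(x,y)\nabla u(x)\cdot\nabla u(y)\,d\pi\,d\pi\le1\Big\}.$$

## 3 The Model: Stein Bridging and Its Sobolev Form

For data $\mu\in\mathcal P_1$ and weights $\lambda_1\ge0$, $\lambda>0$, Stein Bridging minimizes
$$\mathcal W(\mu,P_G)+\lambda_1\mathcal S(\mu,\pi)+\lambda\,\mathcal S(P_G,\pi)$$
over energies $E$ and generators $G$. Except in Section 4.4, we assume that the laws $P_G$ form a $\mathcal W$-dense subset of $\mathcal P_1$. This covers the exhaustiveness assumption of [1]. The middle term does not involve $G$, so the quantities to compare are
$$\mathcal B_\lambda(\mu,\pi)=\inf_G\big\{\mathcal W(\mu,P_G)+\lambda\,\mathcal S(P_G,\pi)\big\},$$
$$\mathcal R_\lambda(\mu,\pi)=\sup_{\operatorname{Lip}D\le1}\Big\{\mu[D]-\pi[D]-\tfrac1{4\lambda}\|D\|^2_{H^{-1}(\pi;k)}\Big\}.$$
Up to the change $D\mapsto-D$, Theorem 1 of [1] is derived from the claim that $\mathcal B_\lambda=\mathcal R_\lambda$ for each fixed $E$.

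**Remark 1.** If the energy class contains the data distribution, both full problems have minimum zero. The substance of the claim therefore concerns fixed energies and misspecified classes. We study it at fixed $E$.

**Comparison with Existing Works.** The closest results are summarized below. Appendix A gives further references.

| Work | Setting | Conclusion |
|---|---|---|
| [1] | Stein kernel | Claims $\mathcal B_\lambda=\mathcal R_\lambda$; the argument supports only $\ge$ |
| [2] | Unsquared kernel penalties, compact domain | Duality with two constrained potentials |
| [3, Prop. D.2] | Squared penalty, bounded kernel | Duality through a $c$-transform |
| Theorem 2 | Matérn Stein kernel on $\mathbb R^d$ | $\mathcal R_\lambda\le\mathcal B_\lambda\le C\mathcal R_\lambda$ for all $\mu,\lambda$ |
| Theorem 3 | Gaussian Stein kernel on $\mathbb R^d$ | $\sup_\mu\mathcal B_\lambda/\mathcal R_\lambda\ge\lambda^c$ for large $\lambda$ |

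## 4 Theoretical Analysis

All proofs are in Appendices B–E.

### 4.1 The Exact Regularization Effect

**Theorem 1.** *For every $\mu\in\mathcal P_1$ and $\lambda>0$,*
$$\mathcal B_\lambda(\mu,\pi)=\max_{\operatorname{Lip}D\le1,\ U\ge D}\Big\{\mu[D]-\pi[U]-\tfrac1{4\lambda}\|U\|^2_{H^{-1}(\pi;k)}\Big\}\ \ge\ \mathcal R_\lambda(\mu,\pi),\tag{1}$$
*where $U$ is continuous with at most linear growth. The optimal $U$ is unique up to an additive constant, and $\mathcal B_\lambda=\mathcal R_\lambda$ if and only if it is 1-Lipschitz. Moreover:*

*(a) If $\kappa\in C^3$, then for every $E$ there are $\lambda>0$ and a nondegenerate Gaussian $\mu$ with $\mathcal B_\lambda>\mathcal R_\lambda$.*

*(b) Suppose that $E$ and all elements of $\mathcal H$ are real analytic. Let $g_\mu=\int k_\pi(x,\cdot)\,d\mu(x)$. Then $\mathcal B_\lambda=\mathcal R_\lambda$ if and only if $2\lambda\operatorname{Lip}(g_\mu)\le1$, in which case both equal $\lambda\mathcal S(\mu,\pi)$.*

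Formula (1) adapts the duality of [2, 3] to unbounded Stein kernels, and we regard it as a preliminary step. It shows that the bridge penalizes a majorant $U$ of the critic, whereas the formula of [1] forces $U=D$.

Part (b) applies to Gaussian and inverse multiquadric kernels. There the identity can hold only when the optimal generator law is the data distribution itself. If $\mathcal S(\mu,\pi)>0$, it fails for all large $\lambda$.

### 4.2 Uniform Equivalence for Matérn Kernels

**Assumption M.** For some real $\sigma>d/2+1$, the function $\varrho\,w^{2\sigma}$ is bounded above and below by positive constants. The energy is smooth and, with $m=\lfloor\sigma\rfloor+1$ and constants $a_1,a_2,a_3>0$,
$$\nabla E(x)\cdot x\ge a_1|x|^2-a_2,\qquad|\partial^\alpha E|\le a_3\quad(2\le|\alpha|\le m+2).$$

The kernel condition includes every Matérn kernel of order $\nu=\sigma-d/2>1$. The energy condition includes Gaussians, finite Gaussian mixtures with a common covariance, and a positive definite quadratic plus a tanh network.

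**Theorem 2.** *Under Assumption M there is a constant $C$, depending only on $d,k,a_1,a_2,a_3$, such that*
$$\mathcal R_\lambda(\mu,\pi)\le\mathcal B_\lambda(\mu,\pi)\le C\,\mathcal R_\lambda(\mu,\pi)\qquad\text{for all }\mu\in\mathcal P_1\text{ and }\lambda>0 .$$

The inequalities survive adding $\lambda_1\mathcal S(\mu,\pi)$ to both objectives. Hence, over any class of energies with common $a_1,a_2,a_3$, a minimizer of the Sobolev-penalized problem solves Stein Bridging within a factor $C$. By Theorem 1(a), one cannot take $C=1$ when $\nu>3/2$.

The proof shows that the majorant in (1) can be made Lipschitz at bounded cost.

**Proposition 1 (one-sided Lipschitz truncation).** *Under Assumption M there is $C_*\ge1$, depending only on $d,k,a_1,a_2,a_3$, with the following property. For every $f\in\mathcal H$ and every 1-Lipschitz $D\le\mathcal Af$, there is $\tilde f\in\mathcal H$ with*
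$$\mathcal A\tilde f\ge D,\qquad\operatorname{Lip}(\mathcal A\tilde f)\le C_*,\qquad\|\tilde f\|\le C_*\|f\|.$$

The difficulty is that $\mathcal A\tilde f$ must have $\pi$-mean zero while staying above $D$. Any mass added by smoothing must be removed where there is room above $D$, even though $p$ varies exponentially in the tails. We choose the smoothing scale so that such room is available nearby, at a point of comparable or higher density.

### 4.3 Polynomial Separation for Gaussian Kernels

**Theorem 3.** *Let $d\ge1$, $\ell>0$, $k(x,y)=e^{-|x-y|^2/(2\ell^2)}$ and $\pi=\mathcal N(0,I_d)$. There are $c,C>0$ such that, for every sufficiently large $\lambda$, some $\mu$ with analytic density and $\frac12\le d\mu/d\pi\le\frac32$ satisfies*
$$\frac{c}{\sqrt{\log\lambda}}\le\mathcal B_\lambda(\mu,\pi)\le\frac{C}{\sqrt{\log\lambda}},\qquad\mathcal R_\lambda(\mu,\pi)+\mathcal S(\mu,\pi)\le C\lambda^{-c}.$$

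This energy satisfies the conditions in Assumption M, so the kernel alone causes the failure. The separation persists for the full objectives with any fixed $\lambda_1$.

The mechanism is superoscillation. A majorant may be exponentially large in the tails of $\pi$, and this lets it oscillate in the bulk faster than any frequency in its spectrum.

### 4.4 Finite Samples and Finite Generators

**Proposition 2.** *Let $\mu$ have a finite second moment, and let $\hat\mu_n$ be the empirical measure of $n$ independent samples. Assume only that the $\mathcal W$-closure of $\{P_G\}\subset\mathcal P_1$ contains all measures $\frac1n\sum_{i=1}^n\delta_{y_i}$. Put $\hat{\mathcal B}_n=\inf_G\{\mathcal W(\hat\mu_n,P_G)+\lambda\mathcal S(P_G,\pi)\}$, and let $\mathcal B_\lambda$ be the unrestricted value. Then, for some $V<\infty$ independent of $n$,*
$$\mathcal B_\lambda(\mu,\pi)\le\mathbb E\hat{\mathcal B}_n\le\mathcal B_\lambda(\mu,\pi)+\lambda V/n .$$
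*Under Assumption M it follows that $\mathcal R_\lambda\le\mathbb E\hat{\mathcal B}_n\le C\mathcal R_\lambda+\lambda V/n$.*

## 5 Conclusions and Discussions

Whether the Stein bridge behaves like a Sobolev penalty on the critic depends on the kernel. For Matérn kernels it does, up to a uniform constant. For the Gaussian kernel, the penalized objective can underestimate the true one by a polynomial factor.

**Limitations.** The constant in Theorem 2 depends on the dimension and has not been optimized. We do not decide whether a uniform constant exists for inverse multiquadric kernels or for subquadratic energies. The results concern objectives, not training dynamics.

## Appendix A: Literature Reviews

**Transport with kernel penalties.** Manupriya, Nath and Jawanpuria [2] prove duality and dimension-free estimation rates for transport with maximum mean discrepancy penalties. Caucheteux, Bonet and Korba [3] derive the dual with one relaxed marginal and a squared penalty. Proposition 2 uses a standard randomization argument, of the kind used for relaxation gaps in [6].

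**Truncation.** Lipschitz truncation of first-order Sobolev functions is classical [7]. Patching local approximations under a positivity constraint appears in [8]. We borrow these general ideas, together with Peetre's maximal estimate [9]. We are not aware of an earlier truncation theorem that preserves an obstacle, a weighted mean and a higher-order norm bound at once.

**Stein equations and superoscillation.** Stein spaces were identified with Sobolev spaces on compact manifolds in [10]. Lemma 3 is a weighted Euclidean analogue, and its coercivity argument is in the spirit of [11]. Theorem 3 uses the semigroup solution of the Gaussian Stein equation [12] and the superoscillating sequence of Aharonov and coauthors, studied in [13].

## Appendix B: Background for the Stein Operator

For $f\in\mathcal H$, Cauchy–Schwarz gives $w\hat f\in L^1$. Thus $f$ and $\nabla f$ are continuous and vanish at infinity. Consequently
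$$\mathcal Af(x)=o(|x|),\qquad\pi[\mathcal Af]=0,\qquad\mathcal Af(x)=\langle f,\Xi(x)\rangle,$$
where $\Xi(x)=\nabla_xk(x,\cdot)-\nabla E(x)k(x,\cdot)$. The map $\Xi$ is continuous into $\mathcal H$, and $\|\Xi\|\le Cw$.

We have $k_\pi(x,y)=\langle\Xi(x),\Xi(y)\rangle$ and $\mathcal S(P,\pi)=\|P[\Xi]\|^2$. In particular $\mathcal S(\cdot,\pi)$ is $\mathcal W$-continuous, so $\mathcal B_\lambda$ equals the infimum over all of $\mathcal P_1$.

The bounded Hessian gives
$$p(y)\ge c\,p(z)\quad\text{if }|y-z|\le1\text{ and }\nabla E(z)\cdot(y-z)\le0.\tag{2}$$
Hence $p(z)\le C\pi(B(z,1))\to0$ at infinity, and $E$ has compact sublevel sets.

**Lemma 1.** $\|U\|_{H^{-1}(\pi;k)}=\min\{\|f\|:\mathcal Af=U-\pi[U]\}$, *with $\min\emptyset=\infty$.*

*Proof.* For a centered test function $u$, put $Tu=\int k(\cdot,x)\nabla u(x)\,d\pi(x)$. The double integral in the definition equals $\|Tu\|^2$, and $\langle f,Tu\rangle=-\pi[u\mathcal Af]$. This proves "$\le$".

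If the left side is finite, $Tu\mapsto-\pi[Uu]$ is a well-defined bounded functional with that norm. Let $f$ be its Riesz representative. Then $\pi[(U-\mathcal Af)u]=0$ for all centered test functions. So $U-\mathcal Af$ is constant, and the constant is $\pi[U]$. ∎

It follows that
$$\mathcal R_\lambda=\sup\Big\{\mu[\mathcal Af]-\tfrac1{4\lambda}\|f\|^2:\ \operatorname{Lip}(\mathcal Af)\le1\Big\},\tag{3}$$
and that the maximization in (1) is equivalent to maximizing
$$J(f)=\mu[(\mathcal Af)^c]-\tfrac1{4\lambda}\|f\|^2\quad\text{over }f\in\mathcal H.$$

## Appendix C: Proofs of Theorem 1 and Proposition 2

### C.1 Proof of Theorem 1

A minimizing sequence for $\mathcal B_\lambda$ has bounded first moments, so a subsequence converges weakly to some $P^*\in\mathcal P_1$. The integrals of each $\mathcal Af$ converge, since $\mathcal Af=o(|x|)$. Both terms of the objective are therefore lower semicontinuous along the subsequence, and $P^*$ is a minimizer.

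Put $f^*=2\lambda P^*[\Xi]$ and $g^*=\mathcal Af^*$. Compare $P^*$ with $(1-t)P^*+tP$, use convexity of $\mathcal W$, and let $t\downarrow0$. This gives the first equality in
$$\mathcal W(\mu,P^*)+P^*[g^*]=\inf_{P\in\mathcal P_1}\{\mathcal W(\mu,P)+P[g^*]\}=\mu[(g^*)^c].\tag{4}$$
In the second equality, "$\ge$" is immediate. For "$\le$", let $0<\epsilon<1$, and let $y(x)$ be the first point of a fixed dense sequence with $g^*(y)+|x-y|<(g^*)^c(x)+\epsilon$. Since $g^*=o(|x|)$, every such near-minimizer satisfies
$$|y|\le3|x|+C.\tag{5}$$
So the image of $\mu$ under $y(\cdot)$ is an admissible $P$.

Now $P^*[g^*]=\|f^*\|^2/(2\lambda)$ and $\lambda\mathcal S(P^*,\pi)=\|f^*\|^2/(4\lambda)$. Thus (4) says that $J(f^*)=\mathcal B_\lambda$. For any $f$,
$$J(f)\le\mathcal W(\mu,P^*)+P^*[\mathcal Af]-\tfrac1{4\lambda}\|f\|^2=\mathcal B_\lambda-\tfrac1{4\lambda}\|f-f^*\|^2.\tag{6}$$
This proves (1) and uniqueness.

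If $\operatorname{Lip}g^*\le1$, then (3) gives $\mathcal R_\lambda=\mathcal B_\lambda$. Conversely, if $\mathcal R_\lambda=\mathcal B_\lambda$, a maximizing sequence in (3) converges to $f^*$ by (6). Then $g^*$ is a pointwise limit of 1-Lipschitz functions.

*Part (a).* Let $x_0$ minimize $E$, and put
$$g_0(y)=k_\pi(x_0,y)=-\Delta\kappa(y-x_0)+\nabla E(y)\cdot\nabla\kappa(y-x_0).$$
This function is $C^1$. Since $\kappa$ is even and $\nabla E(x_0)=0$, we have $\nabla g_0(x_0)=0$. Also $g_0(x_0)>0=\pi[g_0]$.

The quotient $(g_0(x_0)-g_0(y))/|y-x_0|$ tends to zero at $x_0$ and at infinity, so it attains a positive maximum $L$ at some $y_0\ne x_0$. If $\operatorname{Lip}g_0\le L$, then $g_0$ would be affine with nonzero slope on $[x_0,y_0]$, contradicting $\nabla g_0(x_0)=0$. Hence $\operatorname{Lip}g_0>L$.

Take $\mu=\delta_{x_0}$, $\lambda=1/(2L)$ and $f=2\lambda\Xi(x_0)$. By the choice of $L$, $(\mathcal Af)^c(x_0)=\mathcal Af(x_0)$. Therefore $J(f)=\lambda\mathcal S(\mu,\pi)\ge\mathcal B_\lambda$, and (6) gives $f=f^*$. Thus $\operatorname{Lip}g^*>1$ and $\mathcal B_\lambda>\mathcal R_\lambda$. Both values are 1-Lipschitz in $\mu$ for $\mathcal W$, so the strict inequality persists for a narrow Gaussian.

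*Part (b).* If $2\lambda\operatorname{Lip}g_\mu\le1$, then $f=2\lambda\mu[\Xi]$ in (3) gives $\mathcal R_\lambda\ge\lambda\mathcal S(\mu,\pi)\ge\mathcal B_\lambda$.

Conversely, let $\mathcal B_\lambda=\mathcal R_\lambda$. Then $g^*$ is 1-Lipschitz, and (4) reads $\mathcal W(\mu,P^*)=\mu[g^*]-P^*[g^*]$. If $P^*\ne\mu$, an optimal coupling provides $x\ne y$ with $g^*(x)-g^*(y)=|x-y|$. So $g^*$ is affine with unit slope on a segment, and by analyticity on the whole line. This contradicts $g^*=o(|x|)$. Hence $P^*=\mu$ and $g^*=2\lambda g_\mu$. ∎

### C.2 Proof of Proposition 2

Theorem 1 applied to $\hat\mu_n$ gives $\hat{\mathcal B}_n\ge\hat\mu_n[(g^*)^c]-\|f^*\|^2/(4\lambda)$. The expectation of the right side is $\mathcal B_\lambda(\mu,\pi)$.

For the upper bound, draw independent pairs $(X_i,Y_i)$ from an optimal coupling of $\mu$ and $P^*$. By (4), these pairs satisfy (5) almost surely, so $V=P^*[\|\Xi\|^2]<\infty$. The measure $\hat P=\frac1n\sum_i\delta_{Y_i}$ satisfies
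$$\mathbb E\,\mathcal W(\hat\mu_n,\hat P)\le\mathcal W(\mu,P^*),\qquad\mathbb E\,\mathcal S(\hat P,\pi)\le\mathcal S(P^*,\pi)+V/n.\qquad∎$$

## Appendix D: Proofs of Results in Section 4.2

Here constants depend only on $d,k,a_1,a_2,a_3$. Put $s=\sigma-1$, so that $s>d/2$ and $m>s+1$. The space $\mathcal H$ is $(H^\sigma)^d$ with an equivalent norm, where $H^a$ denotes the usual unweighted Sobolev space. Define
$$X=H^s+wH^{s+1},\qquad\|g\|_X=\inf_{g=u+wv}\big(\|u\|_{H^s}+\|v\|_{H^{s+1}}\big).$$
Sobolev embedding gives $|g|\le Cw\|g\|_X$. Fix a standard bump $\psi_0\ge0$ supported in $B(0,1)$, normalized by $\pi[\psi_0]=1$.

### D.1 Three Lemmas

Assumption M gives $|\nabla E|\le Cw$ and
$$c|x|^2-C\le E(x)-E(0)\le Cw(x)^2.\tag{7}$$

**Lemma 2.** *There are $c_0\in(0,\frac18]$ and $R_0\ge1/c_0$ such that the following hold, with $E_0=\max_{|x|\le2R_0}E(x)$ and $\bar E=\max(E,E_0)$.*

*(i) If $|y|\ge R_0$ and $0<t\le c_0|y|$, then $E\le E(y)-c_0t|y|$ on $B(y-ty/|y|,\,c_0t)$.*

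*(ii) For any $y$ and $0<t\le c_0\max(|y|,R_0)$, the set $\{\bar E\le\bar E(y)\}\cap B(y,2t)$ contains a ball of radius $c_0t$.*

*(iii) If $\bar E(z)\le\bar E(x)$, then $p(x)\le Cp(z)$.*

*Proof.* For large $|y|$, Taylor's formula bounds $E-E(y)$ on the ball in (i) by $-\frac{a_1}2t|y|+Cc_0t|y|+Ct^2$. This proves (i) for small $c_0$. Part (ii) follows from (i) if $|y|\ge R_0$. Otherwise take the ball centered at $y$. Part (iii) follows from $E\le\bar E\le E+C$. ∎

**Lemma 3.** *The operator $\mathcal A:\mathcal H\to X$ is bounded. Every $u\in X$ with $\pi[u]=0$ equals $\mathcal Af$ for some $f$ with $\|f\|\le C\|u\|_X$.*

*Proof.* The first claim holds because $\nabla E/w$ has bounded derivatives up to order $m$.

For the second, let $V=\{\phi\in H^1:w\phi\in L^2\}$ with its natural Hilbert norm. Put
$$\mathcal A^*\phi=-\nabla\phi-\phi\nabla E=-p\nabla(\phi/p),\qquad L=\mathcal A\mathcal A^*=-\Delta+Q,\qquad Q=|\nabla E|^2-\Delta E.$$
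Outside a fixed ball $B_0$ we have $Q\ge cw^2$. Since $\|\mathcal A^*\phi\|_2^2=\int(|\nabla\phi|^2+Q\phi^2)$,
$$\|\phi\|_V^2\le C\|\mathcal A^*\phi\|_2^2+C\int_{B_0}\phi^2.\tag{8}$$
On $V_0=\{\phi\in V:\int_{B_0}\phi/p=0\}$, the Poincaré inequality on $B_0$ bounds the last term by $C\|\mathcal A^*\phi\|_2^2$. Also $V=V_0\oplus\mathbb Rp$ and $\mathcal A^*p=0$.

Given $u\in V^*$, put $u'=u-\langle u,p\rangle\psi_0$. The Lax–Milgram theorem gives $\phi\in V_0$, linear in $u$, with $L\phi=u'$ and $\|\phi\|_V\le C\|u\|_{V^*}$. Set $Tu=\mathcal A^*\phi$, so that $\mathcal ATu=u'$.

Next, suppose $v\in L^2$ and $Lv\in V^*$. Then $v\in H^1_{\rm loc}$, and for a cutoff $\chi$,
$$\|\mathcal A^*(\chi v)\|_2^2=\langle Lv,\chi^2v\rangle+\|v\nabla\chi\|_2^2.$$
Using (8) and letting $\chi\uparrow1$ gives $\|v\|_V\le C(\|Lv\|_{V^*}+\|v\|_2)$. Apply this inductively to
$$L\partial^\alpha\phi=\partial^\alpha u'-\sum_{0\ne\gamma\le\alpha}\binom\alpha\gamma\,\partial^\gamma Q\,\partial^{\alpha-\gamma}\phi .$$
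Since $|\partial^\gamma Q|\le Cw$ for $1\le|\gamma|\le m$, we obtain, for integers $0\le n\le m$,
$$\|Tu\|_{H^n}\le C\sum_{|\alpha|\le n}\|\partial^\alpha\phi\|_V\le C\sum_{|\alpha|\le n}\|\partial^\alpha u\|_{V^*}.$$
As $H^{-1}+wL^2\subset V^*$, the maps $T:H^{n-1}\to(H^n)^d$ and $T(w\,\cdot):H^n\to(H^n)^d$ are bounded. Interpolation between $n=0$ and $n=m$ shows that $T:X\to(H^\sigma)^d$ is bounded. ∎

For $0<t\le1$, put $\omega(x,t)=t^s(1+tw(x))$. Fix $\beta\in(d/2,s)$. From now on, multi-indices satisfy $|\alpha|\le m$.

**Lemma 4.** *(i) Every $g\in X$ is a locally uniformly convergent sum $\sum_{l\ge0}g_l$ of smooth functions with*
$$|\partial^\alpha g_l(y)|\le2^{l|\alpha|}\,\omega(x,2^{-l})\,(1+2^l|x-y|)^\beta\,h_l(x)\qquad(|x-y|\le2),\tag{9}$$
*where $\sum_l\|h_l\|_2^2\le C\|g\|_X^2$.*

*(ii) If $|\partial^\alpha u_l(x)|\le2^{l|\alpha|}\omega(x,2^{-l})h_l(x)$ for all $l\ge0$, then $\|\sum_lu_l\|_X^2\le C\sum_l\|h_l\|_2^2$.*

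*(iii) Let the balls $B(x_i,r_i)$, $r_i\le1$, have bounded overlap. If $\phi_i$ is supported in the $i$-th ball and $|\partial^\alpha\phi_i|\le t_ir_i^{-|\alpha|}$, then*
$$\Big\|\sum_i\phi_i\Big\|_X^2\le C\sum_ir_i^d\,t_i^2/\omega(x_i,r_i)^2.$$

*Proof.* (i) Write $g=u+wv$ with nearly minimal norms, and let $u_l,v_l$ be the Littlewood–Paley pieces. We have $u_l=u_l*2^{ld}\phi(2^l\cdot)$ for a fixed Schwartz function $\phi$. By Cauchy–Schwarz,
$$|\partial^\alpha u_l(y)|\le C2^{l|\alpha|}(1+2^l|x-y|)^\beta u_l^*(x),\qquad u_l^*(x)^2=\int\frac{2^{ld}\,u_l(z)^2\,dz}{(1+2^l|x-z|)^{2\beta}}.$$
Since $2\beta>d$, we have $\|u_l^*\|_2\le C\|u_l\|_2$. The same holds for $v_l$. Take $g_l=u_l+wv_l$ and $h_l=C(2^{ls}u_l^*+2^{l(s+1)}v_l^*)$.

(ii) Suppose $0<a<m$ and $\|v_l\|_2+2^{-lm}\|v_l\|_{H^m}\le2^{-la}t_l$. The $j$-th Littlewood–Paley piece of $v_l$ then has $L^2$ norm at most $C2^{-ja}t_l\min(2^{(j-l)a},2^{(l-j)(m-a)})$. Young's inequality gives $\|\sum_l v_l\|_{H^a}\le C\|t\|_{\ell^2}$.

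Now put $v_l=u_l/(1+2^{-l}w)$, so that $u_l=v_l+w\,2^{-l}v_l$. Apply the preceding bound with $t_l=C\|h_l\|_2$, to $v_l$ with $a=s$ and to $2^{-l}v_l$ with $a=s+1$.

(iii) Group the balls with $2^{-l-1}<r_i\le2^{-l}$ and apply (ii). ∎

Put $g^\#(x)=\max_{|y-x|\le2}|g(y)|$. Summing (9) gives
$$g^\#\le Cw\Big(\sum_lh_l^2\Big)^{1/2},\qquad\|g^\#/w\|_2\le C\|g\|_X.\tag{10}$$

### D.2 Proof of Proposition 1

Let $g=\mathcal Af$ and $\Lambda=\|g\|_X\le C\|f\|$. By Lemma 3 it suffices to find $\tilde g\in X$ with
$$\tilde g\ge D,\qquad\pi[\tilde g]=0,\qquad\operatorname{Lip}\tilde g\le C,\qquad\|\tilde g\|_X\le C\Lambda.\tag{11}$$
It is enough to do this with $D$ lowered by an arbitrarily small constant, provided that $C$ does not depend on that constant. Indeed, we can then take a weak limit of the fields $\tilde f$, and $\mathcal A\tilde f$ converges pointwise.

**Step 1: bounding the obstacle from below.** Take a smooth lattice partition of unity $\{\vartheta_i\}$ subordinate to balls $U_i$ of radius $\delta\le\frac12$. The constant $\delta$ is fixed below. Put $\Theta u=\sum_i\vartheta_i\sup_{U_i}u$, so that $\Theta u\ge u$. If $|u|\le|g|$, then $\|\Theta u\|_X\le C\Lambda$ by Lemma 4(iii) and (10). If $u$ is 1-Lipschitz, then $\Theta u$ is $C$-Lipschitz.

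Let $C_1=\pi[1+|x|]$ and $L_0=1+C_1(1+\|\psi_0\|_\infty)$. Suppose first that $D(0)\le-L_0$. Then $D_+\le|g|$ and $0\le\pi[\Theta D_+]\le\min(C_1,C\Lambda)$. Also $D\le-C_1\|\psi_0\|_\infty$ on the support of $\psi_0$. So $\tilde g=\Theta D_+-\pi[\Theta D_+]\psi_0$ satisfies (11), and we are done.

Since $\pi[D]\le0$ gives $D(0)\le C_1$, we may now assume that
$$|D(x)|\le L_0+|x|.\tag{12}$$
We construct $g'\in X$, an 8-Lipschitz function $D'$, and $h\ge0$ such that
$$D\le D'\le g',\qquad\pi[g']=0,\qquad D'\ge-C-wh,\qquad\|g'\|_X+\|h\|_2\le C\Lambda.\tag{13}$$

For a large constant $A_0\ge3$, call $z$ *deep* if $D(z)\le-A_0-g^\#(z)$. If no point is deep, take $g'=g$, $D'=D$ and $h=g^\#/w$.

Otherwise, let $z$ be a deep point of least energy. By (12), $|z|\ge A_0-L_0$, so for large $A_0$ we have $|z|\ge R_0$ and $E(z)>E_0$. The set $\Omega=\{E<E(z)\}=\{\bar E<E(z)\}$ contains no deep point. Define
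$$\Gamma(x)=\min\Big\{0,\ \inf_{y\in\Omega}\big(D(y)+8|x-y|\big)\Big\},\qquad D'=\max(D,\Gamma).$$
Then $D'$ is 8-Lipschitz and equals $D$ on $\Omega$.

Suppose that $|\Gamma(x)|\ge8(A_0+L_0)$. Choose $y\in\Omega$ with $D(y)+8|x-y|\le\Gamma(x)/2$, and put $H=-D(y)$. Then $H\ge|\Gamma(x)|/2$ and $|x-y|\le H/8$, and (12) gives $H\le2|y|$. By Lemma 2(ii) with $t=c_0H/2$, the set $\Omega\cap B(y,H/8)$ contains a ball of radius $c_0^2H/2$. On that ball, $g^\#\ge-D-A_0\ge H/2$ and $w\asymp w(x)$. Therefore, at every point,
$$|\Gamma|\le C+Cw\,\mathcal M(g^\#/w),$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator. Take $h=C\mathcal M(g^\#/w)$. The maximal theorem and (10) give $\|h\|_2\le C\Lambda$.

To construct $g'$, let $u=(\Gamma-g)_+$. It vanishes on $\Omega$ and satisfies $u\le\min(|g|,|D|)$. Hence $0\le\Theta u\le Cw\min(1,\Lambda)$. On the support of $\Theta u$ we have $p(x)\le p(z)e^{C\delta w(x)}$. By (7), there is $C_2$ with $\int_{|x|>C_2|z|}w\,d\pi\le Cp(z)$. Thus
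$$\pi[\Theta u]\le C|z|^{d+1}e^{C\delta|z|}\,p(z)\min(1,\Lambda),$$
with $C$ independent of $\delta$ and $A_0$.

Let $0\le\psi\le1$ be a standard bump on $B(z-z/|z|,c_0)$. By Lemma 2(i), this ball lies in $\Omega$, and $\pi[\psi]\ge c\,e^{c_0|z|}p(z)$. Fix $\delta$ with $C\delta\le c_0/2$, and then take $A_0$ large. This makes $\tau=\pi[\Theta u]/\pi[\psi]\le\min(1,\Lambda)$.

On the support of $\psi$ we have $g-D'=g-D\ge A_0-2\ge1$, because $z$ is deep. Also $g+\Theta u\ge D'$ everywhere. So $g'=g+\Theta u-\tau\psi$ satisfies (13).

For $0<\eta<1$, rename $g'/8$ as $g$ and $D'/8-\eta$ as $D$. It suffices to prove (11) for this pair. Decompose the new $g$ by Lemma 4(i), and enlarge $h$ so that $h\ge(\sum_lh_l^2)^{1/2}$. We still have $\operatorname{Lip}D\le1$ and $\pi[g]=0$, and in addition
$$v:=g-D\ge\eta,\qquad D\ge-C-wh,\qquad\pi[D]\ge-C,\qquad\|h\|_2\le C\Lambda.\tag{14}$$

**Step 2: choosing the scale.** We use two large constants. The constant $K\ge5/c_0$ is fixed in Step 3 and depends only on $d,m,c_0$. The constant $A\ge1$ is fixed in Step 4 in terms of $K$. Define
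$$\rho(x)=\min\Big\{1,\ \inf_y\big(v(y)/A+|x-y|\big)\Big\},$$
$$\bar r(x)=\max_{z:\ \bar E(z)\le\bar E(x)}\big(\rho(z)-|z-x|/K\big),\qquad r(x)=\inf_y\big(\bar r(y)+|x-y|\big).$$
The functions $\rho$ and $r$ are 1-Lipschitz, $v\ge A\rho$, and $\eta/A\le\rho\le r\le\bar r\le1$. They have two further properties.

**(P1)** *For every $x$ there is $z$ such that $t=\rho(z)$ satisfies $r(z)=t$, $r(x)\le t$, $|z-x|\le Kt$ and $p(x)\le Cp(z)$.*

Take a maximizer $z$ in the definition of $\bar r(x)$. The last three claims follow from $0<r(x)\le t-|z-x|/K$ and Lemma 2(iii). If $\bar r(z)>\rho(z)$, a maximizer for $z$ would be a better competitor for $x$, by the triangle inequality. Hence $\rho(z)=r(z)=\bar r(z)$.

**(P2)** *If $r=r(x)\le1/(3K)$, there is a ball $B'\subset B(x,3Kr)$ of radius $c_0Kr$, each point of which lies within $5r$ of a point of $B(x,3Kr)$ where $v\le5Ar$.*

Choose $y$ with $\bar r(y)+|x-y|\le2r$. Let $B'$ be the ball given by Lemma 2(ii) at $y$ with $t=Kr$. On $B'$, the definition of $\bar r(y)$ gives $\rho\le4r<1$. The claim follows from the definition of $\rho$ and the inequality $2K+7<3K$.

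Choose a maximal disjoint family of balls $B(x_i,r(x_i)/500)$. Put $r_i=r(x_i)/100$, $B_i=B(x_i,r_i)$ and $\omega_i=\omega(x_i,r_i)$. Since $r$ is 1-Lipschitz, the balls $B(x_i,r_i/2)$ cover $\mathbb R^d$, the $B_i$ have bounded overlap, and $99r_i\le r\le101r_i$ on $\bar B_i$. Normalizing standard bumps gives a partition of unity with
$$0\le\theta_i\in C_c^\infty(B_i),\qquad|\partial^\alpha\theta_i|\le Cr_i^{-|\alpha|},\qquad\int\theta_i\ge cr_i^d.$$
The constants in this paragraph depend only on $d$ and $m$.

**Step 3: local smoothing.** Put $g^{(i)}=\sum_{2^{-l}\ge r_i}g_l$ and $B_i^*=B(x_i,\min\{1,3Kr(x_i)\})$. We have
$$\omega(x,t)\le(t/r_i)^s\,\omega(x,r_i)\ \ \text{for }t\le r_i,\qquad\omega(x,t)\le(t/r_i)^{s+1}\,\omega(x,r_i)\ \ \text{for }t\ge r_i.$$
Apply (9) with $x\in B_i$ and $y\in B_i^*$. Since $\beta<s$ and $m>s+1$, summing two geometric series gives
$$|g-g^{(i)}|+r_i^m|\nabla^mg^{(i)}|\le e_i\ \text{ on }B_i^*,\qquad e_i:=C_K\,\omega_i\inf_{B_i}h.\tag{15}$$
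By bounded overlap,
$$\sum_ir_i^d(e_i/\omega_i)^2\le C\Lambda^2.\tag{16}$$
We claim that, with $C$ allowed to depend on $K$ and $A$,
$$|\partial^\alpha(g^{(i)}-D(x_i))|\le C(r_i+e_i)\,r_i^{-|\alpha|}\quad\text{on }B_i.\tag{17}$$

Let $T_i$ be the Taylor polynomial of degree $m-1$ of $g^{(i)}-D(x_i)$ at $x_i$. By (15), $|T_i-v|\le C(r_i+e_i)$ on $B_i^*$. By (15) and the equivalence of norms on polynomials, it suffices to prove $\sup_{B_i}|T_i|\le C(r_i+e_i)$.

If $r(x_i)>1/(3K)$, then $r_i\ge c$ and $\omega_i\ge cw(x_i)$. In this case (10), (14) and $\operatorname{Lip}D\le1$ give
$$\sup_{B_i}v\le C+Cw(x_i)\inf_{B_i}h\le C(r_i+e_i),$$
as required.

Otherwise, apply (P2) at $x_i$. On the doubled ball $2B'$ we have $|\nabla T_i|\le C_{d,m}(c_0Kr(x_i))^{-1}\sup_{B'}|T_i|$. Hence
$$\sup_{B'}|T_i|\le C(r_i+e_i)+\frac{5C_{d,m}}{c_0K}\sup_{B'}|T_i|.$$
Fix $K$ so that the last coefficient is at most $\frac12$. The resulting bound on $B'$ extends to $B_i^*$ by the equivalence of norms on polynomials. This proves (17).

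**Step 4: compensating the mass.** For each $i$, apply (P1) to a point $x\in\bar B_i$ that maximizes $p$, and obtain $z$ and $t$. Choose a unit vector $\mathbf n$ with $\nabla E(z)=-|\nabla E(z)|\mathbf n$. Let $j=j(i)$ be an index with $z+t\mathbf n/2\in B_j$.

Since $r(z)=t$, we have $t/202\le r_j\le t/66$. So $B_j$ lies in the half-ball $\{y:|y-z|\le3t/4,\ \mathbf n\cdot(y-z)\ge0\}$, on which $\rho\ge t/4$. Together with (2) and (P1), this gives
$$\inf_{B_j}p\ge c\sup_{B_i}p,\qquad\inf_{B_j}v\ge Ar_j,\qquad r_i\le3r_j,\qquad B_i\subset B(x_j,CKr_j).\tag{18}$$
The constants in (18) do not depend on $K$ or $A$.

Put $\epsilon_i=\min(e_i,r_i)$ and
$$b_j=\frac2{\pi[\theta_j]}\sum_{i:\,j(i)=j}\epsilon_i\,\pi[\theta_i].$$
By (18) and bounded overlap,
$$b_j\le Cr_j^{-d}\sum_{j(i)=j}\epsilon_ir_i^d,\qquad\sum_{j(i)=j}r_i^d\le CK^dr_j^d.$$
Thus $b_j\le C_3K^dr_j$, with $C_3\ge1$ independent of $A$. Fix $A=C_3K^d$. If $j$ is not of the form $j(i)$, then $b_j=0$. So for every $j$,
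$$0\le b_j\le\min\Big(Ar_j,\ \inf_{B_j}v\Big).\tag{19}$$

Cauchy–Schwarz gives $r_j^db_j^2\le C\sum_{j(i)=j}r_i^de_i^2$, and (18) gives $\omega_i\le C\omega_{j(i)}$. Hence, by (16),
$$\sum_jr_j^d(b_j/\omega_j)^2\le C\Lambda^2.\tag{20}$$

**Step 5: patching.** Define
$$u_i=\begin{cases}g^{(i)}+e_i-b_i,&e_i\le r_i,\\ D(x_i)+r_i,&e_i>r_i,\end{cases}\qquad\qquad\bar g=\sum_i\theta_iu_i .$$

*Obstacle and mean.* In both cases, (15) and (19) give
$$D\le u_i\le g+2\epsilon_i-b_i\quad\text{on }B_i.$$
Thus $\bar g\ge D$. By the definition of $b_j$, we also get $\pi[\bar g]\le\pi[g]=0$.

*Lipschitz constant.* By (17) and (19), in both cases $|u_i-D|\le Cr_i$ and $|\nabla u_i|\le C$ on $B_i$. Since $\sum_i\nabla\theta_i=0$,
$$|\nabla\bar g|=\Big|\sum_i\theta_i\nabla u_i+\sum_i(u_i-D)\nabla\theta_i\Big|\le C.$$

*Norm.* Write
$$\bar g=\sum_l\chi_lg_l+\sum_i\theta_i(u_i-g^{(i)}),\qquad\chi_l=1-\sum_{r_i>2^{-l}}\theta_i.$$
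We have $|\partial^\alpha\chi_l|\le C2^{l|\alpha|}$. By (9) and Lemma 4(ii), the first sum has $X$-norm at most $C\Lambda$. Next, $|\partial^\alpha(u_i-g^{(i)})|\le C(e_i+b_i)r_i^{-|\alpha|}$ on $B_i$. This is immediate when $e_i\le r_i$, and follows from (17) otherwise. By Lemma 4(iii), (16) and (20), the second sum also has $X$-norm at most $C\Lambda$.

Finally, (14) and the norm bound give $0\le-\pi[\bar g]\le C\min(1,\Lambda)$. So $\tilde g=\bar g-\pi[\bar g]\psi_0$ satisfies (11). No constant depends on $\eta$. ∎

### D.3 Proof of Theorem 2

The lower bound is in (1). For the upper bound, apply Proposition 1 to $f^*$ and $D=(g^*)^c$ from Appendix C. The field $\tilde f/C_*^2$ is admissible in (3), so
$$\mathcal R_\lambda\ge\frac{\mu[D]}{C_*^2}-\frac{\|f^*\|^2}{4\lambda C_*^2}=\frac{J(f^*)}{C_*^2}=\frac{\mathcal B_\lambda}{C_*^2}.\qquad∎$$

## Appendix E: Proof of Theorem 3

Here constants depend only on $d$ and $\ell$, and symbols from Appendix D are reused. The norm is $\|f\|^2=c\int|\hat f|^2e^{\ell^2|\xi|^2/2}\,d\xi$.

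Fix a real $\alpha>1$ with $a:=2(\alpha^2-1)/\ell^2\le\frac14$. Given a large $\lambda$, choose the even integer $n$ with $e^{2\alpha n}\le\lambda<e^{2\alpha(n+2)}$. Set
$$\delta=\frac2{\ell\sqrt n},\qquad N=\alpha n\delta\asymp\sqrt{\log\lambda},\qquad d\mu=\big(1+\tfrac12\sin Nx_1\big)\,d\pi .$$
One integration by parts against a 1-Lipschitz function gives $\mathcal B_\lambda\le\mathcal W(\mu,\pi)\le C/N$.

### E.1 Lower Bound for the Bridge

Let $F(t)=(\cos\delta t+i\alpha\sin\delta t)^n$. Its modulus is $|F|=(1+(\alpha^2-1)\sin^2\delta t)^{n/2}$, and
$$|F(t)|\le\min(\alpha^n,e^{at^2}),\qquad|F'|\le N|F|.$$
Since $n$ is even, $q=|F|+\operatorname{Im}F\ge0$ is a trigonometric polynomial with frequencies in $[-n\delta,n\delta]$. The expansion
$$\log(\cos y+i\alpha\sin y)=i\alpha y+\tfrac12(\alpha^2-1)y^2+O(y^3)$$
shows that, locally uniformly as $n\to\infty$,
$$q(t)=e^{at^2}(1+\sin Nt)+o(1).\tag{21}$$

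Let $\gamma=\mathcal N(0,1)$. Fix a Schwartz function $\psi\ge0$ on $\mathbb R$ with spectrum in $[-1,1]$ and $\gamma[\psi]=1$. Put $c_n=\gamma[\psi q]$, which is bounded in $n$, and $u=\psi\,(q-c_n)$. Then $\gamma[u]=0$. With $Z\sim\gamma$, the Ornstein–Uhlenbeck formula
$$f_1(t)=-\int_0^1\mathbb E\,u'\big(\theta t+\sqrt{1-\theta^2}\,Z\big)\,d\theta$$
solves $f_1'-tf_1=u$.

In the one-dimensional kernel norm, translations are isometries, and $v\mapsto v(\theta\,\cdot)$ has norm at most $\theta^{-1/2}$ for $\theta\le1$. Also $\|u\|_2\le C\alpha^n$, and $u$ has spectrum in $[-n\delta-1,n\delta+1]$. Therefore
$$\|f_1\|\le2\|u'\|\le C(n\delta+1)\,\alpha^n\,e^{\ell^2(n\delta+1)^2/4}=e^{(1+\log\alpha)n+O(\sqrt n)}.$$
Let $\Psi(x)=\prod_{j\ge2}\psi(x_j)$ and $f=(f_1(x_1)\Psi,0,\dots,0)$. Then $\mathcal Af=u(x_1)\Psi$. Since $1+\log\alpha<\alpha$, we have $\|f\|^2\le\lambda$ for large $n$.

For a fixed compactly supported smooth cutoff $0\le\chi\le1$, put
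$$D(x)=\psi(x_1)\big(\chi(x_1)q(x_1)-c_n\big)\Psi(x).$$
Then $D\le\mathcal Af$ and $\operatorname{Lip}D\le C_\chi N$. Moreover,
$$\mu[D]=-\gamma[\psi(1-\chi)q]+\tfrac12\gamma\big[\psi\,(\chi q-c_n)\sin Nt\big].$$
By (21) and the Riemann–Lebesgue lemma,
$$\liminf_{n\to\infty}\mu[D]\ge-2\gamma\big[\psi(1-\chi)e^{at^2}\big]+\tfrac14\gamma\big[\psi\chi e^{at^2}\big].$$
Since $a<\frac12$, the right side is positive once $\chi=1$ on a large enough interval. Theorem 1 now gives, for large $n$,
$$\mathcal B_\lambda\ge J\Big(\frac f{C_\chi N}\Big)\ge\frac cN-\frac C{N^2}\ge\frac{c}{2N}.$$

### E.2 Upper Bound for the Sobolev Form

Fix $\epsilon\in(0,1)$ with $(1-\epsilon)^2\alpha>1$. Let $\zeta$ be an even smooth cutoff supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Split $p=p_1+p_2$, where $\hat p_1(\xi)=\zeta(\xi_1/(\epsilon N))\,\hat p(\xi)$.

Each derivative of $\hat p_2$ has $L^2$ norm $O(e^{-cN^2})$. By Plancherel and Cauchy–Schwarz, $\int w|p_2|\le Ce^{-cn}$.

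Let $v=\frac12p_1\sin Nx_1$. The field $\nabla v+xv$ has $L^2$ norm at most $CN$, and its spectrum lies in $\{|\xi_1|\ge(1-\epsilon)N\}$. Since $\ell^2N^2/4=\alpha^2n$, every $f\in\mathcal H$ satisfies
$$\Big|\int v\,\mathcal Af\Big|=\Big|\int f\cdot(\nabla v+xv)\Big|\le CNe^{-(1-\epsilon)^2\alpha^2n}\|f\|\le Ce^{-(\alpha+c)n}\|f\|.$$
Using $\pi[\mathcal Af]=0$, we conclude that
$$|\mu[\mathcal Af]|\le Ce^{-cn}\,\|\mathcal Af/w\|_\infty+Ce^{-(\alpha+c)n}\|f\|.\tag{22}$$

Since $|\mathcal Af|\le Cw\|f\|$, inequality (22) gives $\mathcal S(\mu,\pi)\le Ce^{-2cn}$. If $\operatorname{Lip}(\mathcal Af)\le1$, then $\pi[\mathcal Af]=0$ implies $|\mathcal Af|\le Cw$. So (3) and (22) give
$$\mathcal R_\lambda\le Ce^{-cn}+C\lambda e^{-2(\alpha+c)n}\le Ce^{-cn}.$$
As $\lambda\asymp e^{2\alpha n}$, both bounds are negative powers of $\lambda$. ∎
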